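# Recanting twins without product rates: efficient estimation and the exact cost of nuisance model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Recanting twin effects split an average treatment effect into path-specific parts under intermediate confounding. Their one-step estimators are efficient when products of nuisance errors are $o_P(n^{-1/2})$. We remove this condition and find the best possible remainder, including its constant. Suppose that the confounder distribution and any two of the other three nuisance functions belong to one of $N$ candidate classes with a finite uniform entropy integral. The fourth function needs no smoothness or sparsity. We construct an estimator whose error, to leading order, is the sample mean of the efficient influence function plus a term of size at most $\Lambda\log N/n$, for an explicit constant $\Lambda$. The estimator is efficient when $\log N=o(\sqrt n)$. Throughout the range $\log N=o(n)$, no estimator has a smaller worst-case remainder to leading order, and we obtain the exact length of the shortest equal-tailed confidence interval. If the confounder distribution is left unrestricted, a valid interval for a twin effect must cover each value of the unidentified natural effect that is compatible with the data.

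## 1 Introduction

Natural path-specific effects are not all identified when a confounder $Z$ of the mediator $M$ and the outcome $Y$ is affected by the exposure $A$. Díaz (2024) restored identification by replacing one counterfactual copy of $Z$ with a random draw. Vo et al. (2024) call this draw a recanting twin and construct one-step estimators of the resulting effects. Their Theorem 1 gives asymptotic normality and efficiency if (i) the second-order remainder is $o_P(n^{-1/2})$ and (ii) the true and estimated influence functions lie in a Donsker class. Cross-fitting removes (ii). Condition (i) is checked through products of the errors in four nuisance functions, so one very irregular function can defeat it. The extension to general mediators by Liu et al. (2024) also relies on product rates.

Such conditions have been weakened for problems with two nuisance functions. Hirshberg and Wager (2021) estimate linear functionals efficiently under a Donsker condition on the regression alone. Benkeser et al. (2017) and van der Laan et al. (2024) allow either nuisance estimator to be poor, under additional conditions. For the partially linear model, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) determine the minimax risk over general classes up to constant factors. These are the closest results to ours. They contain a selection cost of order $\log N/n$, as does the sparse regression theory of Cai and Guo (2017). Hu and Simchi-Levi list functionals with more than two nuisance functions as an open direction.

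This paper strengthens Theorem 1 of Vo et al. in three ways. First, we prove efficiency without (i), and with no complexity restriction on one of the propensity score, the mediator distribution and the outcome regression. The analyst need not know which one. Second, we cover the regime in which efficiency is impossible. With $N$ candidate nuisance models, the best worst-case remainder is $\Lambda\log N/n$, and the shortest equal-tailed interval has half-length

$$z_{1-\alpha/2}\,\frac{\zeta}{\sqrt n}+\Lambda\,\frac{\log N}{n},$$

where $\zeta^2$ is the efficiency bound. The upper and lower bounds agree in the constant, which does not change when the fourth nuisance function is left unrestricted. We know of no earlier sharp constant of this kind for general nuisance classes. Finally, we show that the distribution of $Z$, from which the twin is drawn, cannot be the unrestricted function.

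The construction uses the online one-step estimator (van der Laan and Lendle, 2014), defensive forecasting (Levin, 1976; Vovk et al., 2005), information projections (Csiszár, 1975) and Dudley's chaining. The lower bounds use soft covering (Wyner, 1975) and a mixture argument in the style of Robins and Ritov (1997). We prove the versions we need.

Section 2 fixes notation and defines $\Lambda$. Section 3 gives the estimator and its properties. Sections 4 and 5 contain the lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

We observe $n\ge2$ independent copies $O_1,\dots,O_n$ of $O=(W,A,Z,M,Y)\sim P$. Here $A$ is binary, $Y\in[0,1]$, and $W,Z,M$ are Euclidean. Densities of $Z$ and $M$, and integrals over them, refer to fixed probability measures $\nu_Z$ and $\nu_M$, which are uniform for categorical variables. Given $W=w$, the nuisance parameter $\eta(w)$ has four *blocks*:

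$$b_a=P(A=a\mid w),\quad g_a(z)=p(z\mid a,w),\quad h_a(m\mid z)=p(m\mid a,z,w),\quad d_a(z,m)=E(Y\mid a,z,m,w).$$

**C1 (Positivity).** For a known $c\in(0,1/2)$, we have $b_a,d_a\in[c,1-c]$ and $g_a,h_a\in[c,1/c]$.

A *state* is a quadruple $p=(p_b,p_g,p_h,p_d)$ of this form that satisfies these bounds. Thus $\eta(w)$ is a state for each $w$. We identify a state with the density $b_ag_ah_a\,d_a^{\,y}(1-d_a)^{1-y}$ with respect to $\mu$, the product of $\nu_Z$, $\nu_M$ and counting measure on $(a,y)\in\{0,1\}^2$. We write $E_p$ for expectation under this density. Functions of $y\in\{0,1\}$ are extended affinely to $[0,1]$, so $E_{\eta(w)}$ gives their true conditional mean.

Let $\|\cdot\|$ be the $L_2(\mu)$ norm, with squared norms added over blocks. For a function $f$ of $w$, put $\|f\|_n^2=n^{-1}\sum_t\|f(W_t)\|^2$. The letter $u\in\{b,h,d\}$ denotes the unrestricted block, and $S$ denotes the other three. In particular, $S$ always contains $g$.

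### 2.1 Target parameters

The identification formulas of Vo et al. use two types of functional:

$$F^{N}_{a_1a_2a_3}=\int d_{a_1}(z,m)h_{a_2}(m\mid z)g_{a_3}(z),\qquad F^{T}_{aa'}=\int d_0(z,m)g_a(z)h_1(m\mid z')g_{a'}(z').$$

Their effects $\psi_{P_1},\dots,\psi_{P_4}$ are the means over $W$ of

$$F^N_{111}-F^N_{011},\qquad F^T_{11}-F^T_{01},\qquad F^T_{01}-F^T_{00},\qquad F^N_{010}-F^N_{000}.$$

The intermediate confounding parameter corresponds to $F^N_{011}-F^T_{11}+F^T_{00}-F^N_{010}$. We fix any linear combination $F\not\equiv0$ of these functionals and estimate $\theta=E\,F(\eta(W))$.

The uncentered efficient influence function for $F=F^N_{a_1a_2a_3}$ is

$$\begin{aligned}\phi=F&+\frac{1(A=a_1)}{b_{a_1}}\frac{g_{a_3}(Z)h_{a_2}(M\mid Z)}{g_{a_1}(Z)h_{a_1}(M\mid Z)}\{Y-d_{a_1}(Z,M)\}\\&+\frac{1(A=a_2)}{b_{a_2}}\frac{g_{a_3}(Z)}{g_{a_2}(Z)}\{d_{a_1}(Z,M)-v(Z)\}+\frac{1(A=a_3)}{b_{a_3}}\{v(Z)-F\},\end{aligned}$$

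where $v(z)=\int d_{a_1}(z,m)h_{a_2}(m\mid z)$. For $F=F^T_{aa'}$ it is

$$\begin{aligned}\phi=F&+\frac{1(A=0)}{b_0}\frac{g_a(Z)\bar h(M)}{g_0(Z)h_0(M\mid Z)}\{Y-d_0(Z,M)\}+\frac{1(A=1)}{b_1}\frac{g_{a'}(Z)}{g_1(Z)}\{\bar d(M)-v_2(Z)\}\\&+\frac{1(A=a)}{b_a}\{v_1(Z)-F\}+\frac{1(A=a')}{b_{a'}}\{v_2(Z)-F\},\end{aligned}$$

where $\bar h(m)=\int h_1(m\mid z)g_{a'}(z)$, $\bar d(m)=\int d_0(z,m)g_a(z)$, $v_1(z)=\int d_0(z,m)\bar h(m)$ and $v_2(z)=\int\bar d(m)h_1(m\mid z)$.

These formulas extend linearly in $F$. We write $\phi(p)=\phi(\cdot\,;p)$ for the function computed at the state $p$. The efficient influence function is $\varphi_P=\phi(O;\eta(W))-\theta$, its variance is $\zeta^2(P)$, and its sample mean is $\mathbb P_n\varphi_P$.

### 2.2 The second-order constant

Let $R(q,p)=E_q\phi(p)-F(q)$ be the second-order remainder at the truth $q$ and the estimate $p$.

**Definition 1.** With suprema over pairs of distinct states, let

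$$\Lambda_\pm=\sup_{q,p}\frac{\pm R(q,p)}{\mathrm{KL}(q\,\|\,p)},\qquad \Lambda=\frac{\Lambda_++\Lambda_-}{2}.$$

These constants do not involve $P$. For categorical $Z$ and $M$ they are the values of finite-dimensional optimization problems. Below, $C$ denotes constants that depend only on $c$, $F$, $\nu_Z$ and $\nu_M$.

**Lemma 1.**

1. The states form a convex set of densities. The quantities $\|p-q\|$, $\|\log(q/p)\|$, $\mathrm{KL}(q\|p)^{1/2}$ and the $L_2(\mu)$ distance between the densities agree up to factors $C$.
2. $|\phi(p)|\le C$ and $\|\phi(p)-\phi(q)\|\le C\|p-q\|$.
3. $|R(q,p)|\le C\|p_S-q_S\|\,\|p-q\|$ for each $u\in\{b,h,d\}$.
4. $0<\Lambda_\pm<\infty$.

## 3 Estimation of recanting twin effects without product rates

We process the observations in order and evaluate $\phi$ at a forecast $p_t$ of $\eta(W_t)$. The forecast is chosen so that a weighted collection of bets against it cannot gain in expectation. The bets are designed to gain whenever the remainders $R(\eta(W_t),p_t)$ accumulate.

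### 3.1 The estimator

Let $\mathcal L=\{l\in\mathbb N:n^{1/4}\le2^l\le n\}$ and $\tau_l=(2^l/n)^{1/2}$.

**Definition 2 (Library).** A library is a finite collection of models $i$ with code lengths $H_i\le n$ such that $\sum_ie^{-H_i}\le1$. Model $i$ consists of increasing nonempty sets $T_{il}$, $l\in\mathcal L$, of state-valued functions of $w$, with $\log|T_{il}|\le3\cdot2^l$. The library may depend measurably on $W_1,\dots,W_n$ and on independent data.

Only the finitely many states $f(W_t)$, $f\in T_{il}$, are used. We take them to be constant on the cells of a finite product partition of the $(z,m)$ space, with null cells discarded. This is automatic for categorical variables. In general, averaging over fine enough cells achieves it and moves each state by at most $1/n$. No constant below depends on the partition.

Let $\mathcal K$ be the set of cell-constant states, viewed as a compact convex set of probability vectors. A *bet* is a sequence of cell-constant functions $\ell_t(\cdot\,;p)$, continuous in $p\in\mathcal K$, with $E_pe^{\ell_t}=1$. In steps 1 to 3, $f$ and $f'$ range over $T_{il}$ and are evaluated at $W_t$, and $u$ ranges over $\{b,h,d\}$.

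1. For each $(i,l)$, form two kinds of *tests* $G$. The *accuracy tests* use $x=f_j-p_j$. For $j=b,g,h,d$, respectively, they are
$$x-E_px,\qquad x-E_p(x\mid A),\qquad x-E_p(x\mid A,Z),\qquad x\cdot(Y-p_d).$$
The *chaining tests* are $\phi(f_S,p_u)-\phi(f'_S,p_u)$.

2. Let $\chi$ denote clipping to $[-1/4,1/4]$. For each test $G$ and each stake $\lambda=\pm2^s$, with $s$ an integer and $|s|\le\log_2n$, form the bet
$$\ell=\log\{1+\chi(\lambda G)-E_p\chi(\lambda G)\}.$$

3. Add the *projection bets* $\ell^\pm=\log(q^\pm/p)$, where
$$q^\pm=\operatorname*{arg\,min}_{q\in\mathcal K:\ q_S=f_S}\{\Lambda_\pm\mathrm{KL}(q\|p)\mp R(q,p)\}.\tag{1}$$

4. Divide the weight $e^{-H_i}/|\mathcal L|$ equally among the bets from $(i,l)$, and call the resulting weights $\pi_\ell$. For $t=1,\dots,n$, put
$$V_t(o;p)=\sum_\ell\pi_\ell\exp\Big\{\sum_{t'<t}\ell_{t'}(O_{t'};p_{t'})+\ell_t(o;p)\Big\},$$
and choose $p_t\in\mathcal K$ such that
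$$E_qV_t(\cdot\,;p_t)\le E_{p_t}V_t(\cdot\,;p_t)\quad\text{for all }q\in\mathcal K.\tag{2}$$

5. Let $\bar\theta$ and $\hat\zeta^2$ be the sample mean and variance of $\phi(O_t;p_t)$, $t=1,\dots,n$.

The Appendix shows that (1) and (2) have solutions. The projection bets produce the sharp constant, and the other bets control lower-order terms.

### 3.2 A finite-sample expansion

Fix a model $i$, a block $u$, and levels $k\le K$ in $\mathcal L$. The estimator does not depend on these choices. Define

$$e_l=\min_{f\in T_{il}}\|f_S-\eta_S\|_n,\qquad r=\min_{l\in\mathcal L}\ \min_{f\in T_{il}}\{\tau_l+\|f_u-\eta_u\|_n\},\qquad\kappa=\frac{H_i}{n},$$

$$\rho=\frac r{\sqrt n}+\Big(\tau_k+\sum_{l=k}^Ke_l\Big)^2+\sum_{l=k}^K\tau_le_l+e_Kr.$$

**Theorem 1 (Finite-sample expansion).** Under C1,

$$\bar\theta-\theta=\mathbb P_n\varphi_P+\beta+\xi,\qquad-\Lambda_-\kappa\le\beta\le\Lambda_+\kappa,$$

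where, conditionally on the covariates and the library, $(E\xi^2)^{1/2}\le C\{\rho+(\rho\kappa)^{1/2}\}$.

The theorem retains the usual product-rate guarantee. Add an independently trained estimate $\hat\eta$ to the library as a singleton model with $H_i=\log2$, and let $\delta_j=\|\hat\eta_j-\eta_j\|_n$. Take $k=K=\min\mathcal L$, and let $u$ be the worst estimated of $b,h,d$. Then

$$\rho\le C\Big(n^{-3/4}+n^{-1/2}\delta_u+\delta_g^2+\sum_{j\ne j'}\delta_j\delta_{j'}\Big).$$

Hence the cross-fitted version of $\bar\theta$ is efficient whenever $\hat\eta$ is consistent and these products are $o_P(n^{-1/2})$.

### 3.3 Asymptotic normality and the sharp remainder

**C2 (Candidate models).** There are known classes $\mathcal F_1,\dots,\mathcal F_{N_n}$. Each consists of candidates for three blocks $\eta_S$, with its own choice of $u$, and at least one contains the truth. For every $l$ and every finitely supported law $Q$ of $W$, each class is covered by at most $\exp(2^l)$ balls of radius $\epsilon_l$ in the norm $(\int\|\cdot\|^2dQ)^{1/2}$, with centers in the class. The sequence $\epsilon_l$ is fixed and $\sum_l2^{l/2}\epsilon_l<\infty$.

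The last requirement is the dyadic form of a finite uniform entropy integral, the standard sufficient condition for the Donsker property.

To build the library, fix a sequence of state-valued functions that is dense in mean square under every law of $W$. For example, use simple functions over a countable generating algebra, with values in a countable dense set of states. Cover $\mathcal F_i$ under the empirical law of $W$. Let $T_{il}$ contain all centers of levels up to $l$, each completed by the $u$ block of each of the first $l$ functions in the dense sequence. Put

$$H_i=\log N_n,\qquad\kappa_n=\frac{\log N_n}{n},\qquad\hat\theta=\bar\theta-\frac{\Lambda_+-\Lambda_-}{2}\,\kappa_n.$$

**Theorem 2 (Efficiency and sharp remainder).** Let $\kappa_n\to0$ and $\delta_n\to0$. Let $P_0$ satisfy C1, and write $\zeta_0=\zeta(P_0)$. Uniformly over laws $P$ that satisfy C1 and C2 and lie within total variation distance $\delta_n$ of $P_0$,

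$$\hat\theta-\theta=\mathbb P_n\varphi_P+\beta_n+\xi_n,\qquad|\beta_n|\le\Lambda\kappa_n,\qquad E\xi_n^2=o(n^{-1}+\kappa_n^2),$$

and $\hat\zeta\to\zeta_0$ in probability. With the same uniformity:

(a) If $\log N_n=o(\sqrt n)$, then $\hat\theta$ is efficient and $\sqrt n(\hat\theta-\theta)\xrightarrow{D}N(0,\zeta_0^2)$.

(b) If $\zeta_0>0$, then for every $\gamma>0$ the interval
$$\hat\theta\pm\{z_{1-\alpha/2}\,\hat\zeta/\sqrt n+(1+\gamma)\Lambda\kappa_n\}$$
misses $\theta$ on each side with probability at most $\alpha/2+o(1)$.

Taking $P=P_0$ gives the result at any fixed law. For example, let $Z$ and $M$ be categorical and let $W$ range over a cube. Suppose that $g$ and any two of $b,h,d$ lie in a Hölder ball of smoothness greater than $\dim(W)/2$. With $N_n=3$, the estimator is efficient for every measurable fourth block that satisfies C1. The product-rate argument gives no conclusion here, because that block may be learned arbitrarily slowly.

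## 4 Optimality of the remainder and of the interval

**Theorem 3 (Lower bounds).** Let $P_0$ satisfy C1 with a constant larger than $c$. Suppose that $W$ has no atoms under $P_0$ and that $\zeta_0>0$. Let $N_n\ge2$, $\kappa_n\to0$ and $\gamma\in(0,1)$. For each statement below there are sets $\mathcal Q_n$ of at most $N_n$ laws, satisfying C1 and converging uniformly to $P_0$ in total variation, for which the statement holds.

(a) Every estimator $\tilde\theta$ satisfies
$$\max_{P\in\mathcal Q_n}E_P\big|\tilde\theta-\theta(P)-\mathbb P_n\varphi_P\big|\ge(1-\gamma)\Lambda\kappa_n-o(n^{-1/2}).$$
The same bound holds with $\mathbb P_n\varphi_P$ omitted.

(b) No sequence of intervals has both of the following properties uniformly over $\mathcal Q_n$. It misses $\theta$ on each side with probability at most $\alpha/2+o(1)$. With probability tending to one, its half-length is at most
$$(1-\gamma)\{z_{1-\alpha/2}\,\zeta_0/\sqrt n+\Lambda\kappa_n\}.$$

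The laws in $\mathcal Q_n$ satisfy C2 with singleton classes. Theorems 2 and 3 therefore match in the worst case over candidate classes. A remainder that is uniformly $o(n^{-1/2})$ in mean is attainable if and only if $\log N_n=o(\sqrt n)$. When $\sqrt n\ll\log N_n\ll n$, the minimax mean absolute error is $\{1+o(1)\}\Lambda\log N_n/n$.

In Theorem 3 the analyst has a list of $N_n$ candidates for the entire law. In Theorem 2 one block is unrestricted and the other three range over nonparametric classes. This difference has no first-order cost.

## 5 The distribution of the recanting witness must be modelled

The proof of Theorem 2 also shows that $\hat\theta$ is $\sqrt n$-consistent uniformly over all values of the unrestricted block, provided $\log N_n=O(\sqrt n)$. We now show that this is impossible when the unrestricted block is $g$.

Let $Z$ be categorical. Under $P_0$, put $Q_w(z,z')=\int d_0(z,m)h_1(m\mid z')$. Let $(Z_0,Z_1)$ be any pair whose conditional margins given $W$ are $g_0$ and $g_1$, and define

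$$\psi_2^{\rm nat}=E\{Q_W(Z_1,Z_1)-Q_W(Z_0,Z_1)\},\qquad\psi_3^{\rm nat}=E\{Q_W(Z_0,Z_1)-Q_W(Z_0,Z_0)\}.$$

As the coupling varies, these values trace out the sharp bounds on the natural effects along $P_2$ and $P_3$ in the model with independent errors (Levis and Bonvini, 2026, Proposition 2). For $s\in(0,1)$, let $\mathcal G_s$ contain the laws obtained from $P_0$ by replacing $P_0(z\mid a,w)$ with $(1-s)P_0(z\mid a,w)+s\,\Gamma(z\mid a,w)$, where $\Gamma$ is any probability kernel.

**Proposition 1.** Suppose that $W$ has no atoms, and let $j\in\{2,3\}$. If a closed interval $I_n$ covers $\psi_{P_j}$ with probability at least $1-\alpha$ throughout $\mathcal G_s$, then for every coupling and every $n$,

$$P_0\{(1-s^2)\psi_{P_j}(P_0)+s^2\psi_j^{\rm nat}\in I_n\}\ge1-\alpha.$$

If $P_0$ satisfies C1 with a larger constant, then $\mathcal G_s$ satisfies C1 for small $s$. Uniform consistency therefore fails whenever the natural effect is not point identified, even if $b$, $h$ and $d$ are known. Letting $s\to1$ shows that an interval valid for all positive $g$ covers each $\psi_j^{\rm nat}$ with probability at least $1-\alpha$.

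## 6 Discussion

Efficient estimation of recanting twin effects is possible with models for the confounder distribution and two further nuisance functions. Selecting among $N$ such models costs exactly $\Lambda\log N/n$ in the worst case.

The results have limitations. They require a bounded outcome, a known positivity constant and specified candidate classes. The constant $\Lambda$ is sharp for the least favorable classes, and particular classes may allow smaller errors. The estimator enumerates finite covers and solves a fixed-point problem at each observation. We make no claim of computational efficiency and report no numerical study. Practical approximations, and the regime $\log N\asymp n$, remain to be studied.

## A Proofs

### A.1 Influence functions and second-order remainders (Lemma 1)

In terms of marginal densities, the constraints on a state read

$$q(a)\ge c,\quad c\,q(a)\le q(a,z)\le\frac{q(a)}c,\quad c\,q(a,z)\le q(a,z,m)\le\frac{q(a,z)}c,\quad q(a,z,m,y)\ge c\,q(a,z,m).$$

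These are linear, so they are preserved by mixing and by averaging over product cells. All state densities lie in $[c^4,c^{-2}]$, and on this range $q\log(q/p)-q+p\asymp(q-p)^2$.

On uniformly bounded functions, sums, products and integration over one variable are Lipschitz in $L_2(\mu)$. So are reciprocals and logarithms of functions bounded away from zero. The density is a product of blocks, each block is a ratio of marginals, and $\phi$ is built from the blocks by these operations. This proves parts 1 and 2.

For part 3, it suffices to treat $F^N$ and $F^T$. Each has the form $F(p)=\int\prod_\iota p_\iota$, where each factor comes from one block. Only $g$ can supply two factors. Taking the expectation of each term of $\phi$ gives

$$E_q\phi(p)=F(p)+\sum_\iota\int\omega_\iota\,(q_\iota-p_\iota)\prod_{\iota'\ne\iota}p_{\iota'}.$$

For a factor from $g$, $h$ or $d$, the weight $\omega_\iota$ is respectively $q_b/p_b$, $q_bq_g/(p_bp_g)$ or $q_bq_gq_h/(p_bp_gp_h)$, evaluated at that factor's arguments.

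Write $\Delta_j=\|p_j-q_j\|$. By Cauchy–Schwarz, replacing all weights by 1 changes the expression by at most $C\sum_{j\ne j'}\Delta_j\Delta_{j'}$. What remains is the first-order expansion of $\int\prod_\iota q_\iota$ about $p$. Every omitted term contains differences in at least two factors. Hence

$$|R(q,p)|\le C\Big(\Delta_g^2+\sum_{j\ne j'}\Delta_j\Delta_{j'}\Big).$$

Each product has a factor from $S$, which proves part 3.

Parts 1 and 3 give $\Lambda_\pm<\infty$. Since $F$ is nonzero and linear in $d$, there are states $p,q$ that differ only in $b$ and in one $d_a$ and have $F(q)\ne F(p)$. For these states,

$$R(q,p)=\{q_b(a)/p_b(a)-1\}\{F(q)-F(p)\}.$$

As $F$ does not involve $b$, both signs occur. Thus $\Lambda_\pm>0$. ∎

### A.2 Properties of the bets

For $p,f\in\mathcal K$, write $G_f=\phi(p)-\phi(f_S,p_u)$ and $\Delta=\|f_S-p_S\|$.

**Lemma 2.** The projection bets are well defined and continuous in $p$. They satisfy $\|\ell^\pm\|\le C\Delta$. For every state $\eta$,

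$$\pm E_\eta G_f\le\Lambda_\pm E_\eta\ell^\pm+C\Delta\|f_S-\eta_S\|.$$

*Proof.* The set $\mathcal K_f=\{q\in\mathcal K:q_S=f_S\}$ is compact. It is convex because the density is affine in the block $u$. For $q\in\mathcal K_f$, Lemma 1(3) gives $E_q\phi(f_S,p_u)=F(q)$, so $R(q,p)=E_qG_f$ is linear in $q$. The objective in (1) is therefore strictly convex in $q$ and jointly continuous. Its minimizer is unique and continuous in $p$.

Comparing the objective at $q^\pm$ and at $(f_S,p_u)$ gives

$$C^{-1}\|q^\pm-p\|^2\le C\Delta\|q^\pm-p\|+C\Delta^2.$$

Thus $\|\ell^\pm\|\le C\Delta$.

Put $\Psi=\Lambda_\pm\ell^\pm\mp G_f$, so that $\|\Psi\|\le C\Delta$. The first-order condition for (1) gives $E_q\Psi\ge E_{q^\pm}\Psi$ for all $q\in\mathcal K_f$. The right side is the minimum value in (1), which is nonnegative by Definition 1.

The cell average of the state $(f_S,\eta_u)$ lies in $\mathcal K_f$, and $\Psi$ is cell-constant. Hence $E_{(f_S,\eta_u)}\Psi\ge0$. Replacing this state by $\eta$ changes the expectation by at most $C\|f_S-\eta_S\|\,\|\Psi\|$. ∎

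The forecasts exist by Brouwer's theorem. Map $p$ to the Euclidean projection of $p+V_t(\cdot\,;p)$ onto $\mathcal K$. This map is continuous, and its fixed points are the solutions of (2). The measurable maximum theorem, applied to the distance between $p$ and its image, gives a measurable choice.

Until the end of Section A.3 we condition on the covariates and the library. We write $\langle x\rangle=n^{-1}\sum_tx_t$ and suppress $t$, so that $p=p_t$ and $\eta=\eta(W_t)$. The letter $X$ denotes a nonnegative random variable with $EX^2\le C$, which may change between occurrences.

**Lemma 3.** For each bet $\ell$ from $(i,l)$ and each $\varepsilon\in(0,1]$,

$$\langle E_\eta\ell\rangle\le\kappa+C\tau_l^2+C\varepsilon\langle\|\ell\|^2\rangle+\frac X{n\varepsilon}.\tag{3}$$

For each test $G$ from $(i,l)$ and each $\lambda\in[1/n,2n]$,

$$|\langle(E_\eta-E_p)G\rangle|\le C\lambda\langle\|G\|^2\rangle+\frac{X(\kappa+\tau_l^2)}\lambda.\tag{4}$$

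*Proof.* Let $\mathcal C_t=\sum_\ell\pi_\ell\exp\sum_{t'\le t}\ell_{t'}(O_{t'};p_{t'})$. The exponential of an affine function of $y$ is convex, so $E(\mathcal C_t\mid\text{past})\le E_\eta V_t$. The cell average of $\eta$ lies in $\mathcal K$. Hence (2) gives $E_\eta V_t\le E_pV_t=\mathcal C_{t-1}$, and $E\mathcal C_n\le\mathcal C_0\le1$.

There are at most $C|T_{il}|^2\log n$ bets from $(i,l)$, and $2^l\ge n^{1/4}$. So $\log(1/\pi_\ell)\le H_i+C2^l$, and

$$\sum_t\ell_t(O_t)\le H_i+C2^l+\log\mathcal C_n.$$

The product $\mathcal D=\prod_te^{-\varepsilon\ell_t(O_t)}/E(e^{-\varepsilon\ell_t(O_t)}\mid\text{past})$ has mean one. All bets are bounded by $C$, so

$$\log E(e^{-\varepsilon\ell_t(O_t)}\mid\text{past})\le-\varepsilon E_\eta\ell_t+C\varepsilon^2\|\ell_t\|^2.$$

Together these give (3) with $X=\log^+\mathcal C_n+\log^+\mathcal D$. By Markov's inequality, each summand of $X$ exceeds $x>0$ with probability at most $e^{-x}$.

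For the bets of step 2, use $|\chi(x)-x|\le x^2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. These give

$$E_\eta\ell\ge\lambda(E_\eta-E_p)G-C\lambda^2\|G\|^2,\qquad\|\ell\|\le C|\lambda|\,\|G\|.$$

To obtain (4), apply (3) with $\varepsilon=1$ to both signs of a stake within a factor 4 of $\lambda$. ∎

### A.3 The finite-sample expansion (Theorem 1)

Since $\rho\ge1/n$ and $\phi$ is bounded, we may assume that $n$ exceeds a constant. Let $f^l\in T_{il}$ attain $e_l$, and write

$$p^l=(f^l_S,p_u),\quad G_l=\phi(p)-\phi(p^l),\quad x_l=\|f^l_S-\eta_S\|,\quad\Delta=\|f^k_S-p_S\|,\quad\bar\rho=\rho+(\rho\kappa)^{1/2}.$$

Then $\langle x_l^2\rangle=e_l^2$, and $e_l$ is nonincreasing in $l$.

*Step 1: accuracy of the forecasts.* The accuracy test for $f\in T_{il}$ and block $j$ has $E_pG=0$ and $\|G\|\le C\|f_j-p_j\|$. Also,

$$E_\eta G=\int\omega\,(f_j-p_j)(\eta_j-p_j)\ge C^{-1}\|f_j-p_j\|^2-C\|f_j-\eta_j\|^2.$$

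Here $\omega$ is the true density of the variables that precede block $j$, which is bounded above and below. Applying (4) with a small constant $\lambda$ gives

$$\langle\|f_j-p_j\|^2\rangle\le X(\|f_j-\eta_j\|_n^2+\kappa+\tau_l^2).$$

In particular,

$$\langle\Delta^2\rangle\le X(\rho+\kappa),\qquad\langle\|p_u-\eta_u\|^2\rangle\le X(r^2+\kappa).\tag{5}$$

*Step 2: the accumulated remainder.* We have the identity

$$R(\eta,p)=R(\eta,p^K)+E_p(G_K-G_k)+\sum_{l=k+1}^K(E_\eta-E_p)(G_l-G_{l-1})+E_\eta G_k.\tag{6}$$

The first term is at most $Cx_K(x_K+\|p_u-\eta_u\|)$ in absolute value. By Cauchy–Schwarz and (5), this bound has average at most $Xe_K(e_K+r+\sqrt\kappa)\le X\bar\rho$.

The second term equals $(E_p-E_{p^k})(G_K-G_k)-R(p^k,p^K)$. Its absolute value is at most $C(x_k+x_K)(\Delta+x_k+x_K)$. By (5), this also has average at most $X\bar\rho$.

For the third term, $G_l-G_{l-1}$ is a chaining test from $(i,l)$, and $\langle\|G_l-G_{l-1}\|^2\rangle\le Ce_{l-1}^2$. Apply (4) with $\lambda=(\sqrt\kappa+\tau_l)/(e_{l-1}+1/n)$. Summing over $l$ and using Minkowski's inequality bounds the absolute value of the average by

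$$X\sum_{l=k+1}^K(\sqrt\kappa+\tau_l)(e_{l-1}+1/n)\le X\bar\rho.$$

Here we used $\sum_{l=k}^Ke_l\le\sqrt\rho$, $\tau_l=\sqrt2\,\tau_{l-1}$ and $(\log n)/n\le C\tau_k^2$.

For the last term, Lemma 2 and (3) give

$$\pm\langle E_\eta G_k\rangle\le\Lambda_\pm\kappa+C\tau_k^2+C\varepsilon\langle\Delta^2\rangle+\frac X{n\varepsilon}+Ce_k\langle\Delta^2\rangle^{1/2}.$$

Take $\varepsilon=\{\rho/(\rho+\kappa)\}^{1/2}$. By (5), the right side is at most $\Lambda_\pm\kappa+X\bar\rho$. Substituting the four bounds into (6) yields

$$-\Lambda_-\kappa-X\bar\rho\le\langle R(\eta,p)\rangle\le\Lambda_+\kappa+X\bar\rho.\tag{7}$$

*Step 3: the martingale term.* Put $D_t=\phi(O_t;p_t)-\phi(O_t;\eta(W_t))$. Then $\bar\theta-\theta-\mathbb P_n\varphi_P=\langle D\rangle$ and $E(D_t\mid\text{past})=R(\eta,p)$. By Lemma 1(2), convexity in $y$, and (5),

$$E\langle D^2\rangle\le C(r^2+\rho+\kappa).\tag{8}$$

Martingale differences are orthogonal. Hence $\langle D-R(\eta,p)\rangle$ has $L_2$ norm at most $C\{(r^2+\rho+\kappa)/n\}^{1/2}\le C\bar\rho$.

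Let $\beta$ be the point of $[-\Lambda_-\kappa,\Lambda_+\kappa]$ nearest to $\langle R(\eta,p)\rangle$, and let $\xi=\langle D\rangle-\beta$. The result follows from (7). ∎

### A.4 Efficiency and the sharp remainder (Theorem 2)

For a correct model, $e_l\le\epsilon_l+1/n$. By C2,

$$s_n:=n^{-1/4}+\sum_{l\in\mathcal L}2^{l/2}(\epsilon_l+1/n)\to0.$$

Take $K=\max\mathcal L$, and let $k$ be the least integer with $2^k\ge s_n\sqrt n$. For large $n$ we have $k\in\mathcal L$ and

$$\tau_k^2\le\frac{2s_n}{\sqrt n},\qquad\Big(\sum_{l=k}^Ke_l\Big)^2\le2^{-k}s_n^2\le\frac{s_n}{\sqrt n},\qquad\sum_{l=k}^K\tau_le_l\le\frac{s_n}{\sqrt n},\qquad e_K\le\frac{\sqrt2\,s_n}{\sqrt n}.$$

Since $r\le C$, it follows that $\rho\le C(s_n+r)/\sqrt n$. This already gives the uniform $\sqrt n$-consistency stated in Section 5.

Let $\eta^0$ be the nuisance parameter of $P_0$. By Lemma 1(1) and boundedness, $\|\eta(w)-\eta^0(w)\|^2$ is at most $C$ times the total variation distance between the two conditional laws. That distance has $P$-mean at most $2\delta_n$. Hence $E_P\|\eta-\eta^0\|^2\le C\delta_n$, and $\zeta(P)\to\zeta_0$ uniformly.

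Each fixed member $f$ of the dense sequence is eventually used at level $\min\mathcal L$. Therefore

$$\limsup_n\ \sup_PE_Pr^2\le C\,E_{P_0}\|f-\eta^0\|^2,$$

and the right side can be made arbitrarily small. Thus $E\rho^2=o(1/n)$ uniformly. Theorem 1 now gives the expansion, and the shift from $\bar\theta$ to $\hat\theta$ centers the range of $\beta$.

By (8) and the law of large numbers for bounded variables, $\hat\zeta\to\zeta_0$ uniformly in probability. The Lindeberg theorem gives $\sqrt n\,\mathbb P_n\varphi_P\xrightarrow{D}N(0,\zeta_0^2)$ along every sequence of the laws considered. This proves (a). It also proves (b), because $(|\xi_n|-\gamma\Lambda\kappa_n)_+=o_P(n^{-1/2})$. ∎

### A.5 Lower bounds (Theorem 3)

Write $H=\log N_n$, and choose $\sigma\in(0,1)$ with $\sigma^2>1-\gamma$.

*Step 1: nearly extremal mixtures.* For each sign, choose states $p,q$ with $\mp R(q,p)>\sigma\Lambda_\mp\mathrm{KL}(q\|p)$. Let $\bar p=(1-\varepsilon)p+\varepsilon q$ be the mixture of their densities. Linearity of $E_q\phi(p)$ in $q$ and Lemma 1 give

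$$J:=\varepsilon F(q)+(1-\varepsilon)F(p)-F(\bar p)=-\varepsilon R(q,p)+R(\bar p,p)=-\varepsilon R(q,p)+O(\varepsilon^2).$$

Moreover,

$$I:=\varepsilon\mathrm{KL}(q\|\bar p)+(1-\varepsilon)\mathrm{KL}(p\|\bar p)=\varepsilon\mathrm{KL}(q\|p)-\mathrm{KL}(\bar p\|p)\le\varepsilon\mathrm{KL}(q\|p).$$

Fix a small $\varepsilon>0$ and attach the sign as a subscript. Then $\pm J_\pm\ge\sigma\Lambda_\mp I_\pm>0$.

*Step 2: the laws.* Choose disjoint covariate sets $B_\pm$ with $P_0$-probabilities $m_\pm=\sigma\kappa_n/I_\pm\to0$. If $H<n^{1/4}$, take both sets empty and $m_\pm=0$ instead. This changes the separation below by $O(n^{-3/4})$.

Obtain $P_*$ from $P_0$ by making the conditional law given $W\in B_\pm$ equal to $\bar p_\pm$. Let $\varphi_n$ be zero on $\{W\in B_+\cup B_-\}$. On the complement, let it equal $\varphi_{P_0}$ minus its conditional mean on that event. For a constant $x\ge0$, put

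$$P_-=P_*,\qquad dP_+=\Big(1+\frac{x\,\varphi_n}{\zeta_0\sqrt n}\Big)dP_*.$$

Both laws satisfy C1 for large $n$. The functions $\varphi_n$ are uniformly bounded, and both $E_{P_*}\varphi_n^2$ and $E_{P_*}\varphi_n\varphi_{P_*}$ tend to $\zeta_0^2$. The nuisance parameters of $P_+$ and $P_-$ differ by $O(n^{-1/2})$ uniformly. By Lemma 1(3),

$$\theta(P_+)-\theta(P_-)=E_{P_+}\varphi_{P_*}+O(1/n)=\{x\zeta_0+o(1)\}/\sqrt n.$$

Under $P_-^n$, the log likelihood ratio of $P_+^n$ converges to $N(-x^2/2,x^2)$. Hence $\mathrm{TV}(P_+^n,P_-^n)\to2\Phi(x/2)-1$.

Let $N'=\lfloor N_n/2\rfloor$. Since $W$ has no atoms, there are subsets $B_{\pm,1},\dots,B_{\pm,N'}$ of $B_\pm$ that are independent given $W\in B_\pm$, each with conditional probability $\varepsilon$. Obtain $P_{\pm,i}$ from $P_\pm$ by using $q_\pm$ on $B_{\pm,i}$ and $p_\pm$ on $B_\pm\setminus B_{\pm,i}$.

These laws form $\mathcal Q_n$, and they converge uniformly to $P_0$. The value $\theta_\pm=\theta(P_{\pm,i})=\theta(P_\pm)+m_\pm J_\pm$ does not depend on $i$. Thus

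$$\theta_+-\theta_-\ge2\sigma^2\Lambda\kappa_n+x\zeta_0/\sqrt n-o(n^{-1/2}).\tag{9}$$

*Step 3: soft covering.* Let $\bar P_\pm=N'^{-1}\sum_iP_{\pm,i}^n$. We show that $\mathrm{TV}(\bar P_\pm,P_\pm^n)\to0$. Only the case $H\ge n^{1/4}$ needs proof.

Fix a sign and let $L_i=dP_{\pm,i}^n/dP_\pm^n$. Under $P_\pm^n$, condition on all $(A_t,Z_t,M_t,Y_t)$ and all indicators $1(W_t\in B_\pm)$. The conditional law $\bar p_\pm$ is constant on $B_\pm$, so the covariates in $B_\pm$ remain independent draws from $P_0(\cdot\mid B_\pm)$. The $L_i$ are therefore conditionally independent and identically distributed, with mean one.

Truncate each $L_i$ at $\tau N'$, where $\tau=e^{-(1-\sigma)H/2}$. The average of the truncated variables has conditional variance at most $\tau$. It follows that

$$E\Big|\frac1{N'}\sum_iL_i-1\Big|\le\sqrt\tau+2P_{\pm,1}^n(L_1>\tau N').$$

Under $P_{\pm,1}^n$, the variable $\log L_1$ has mean $nm_\pm I_\pm=\sigma H$ and variance $O(H)$. Also $\log(\tau N')=(1+\sigma)H/2+O(1)$. By Chebyshev's inequality the bound tends to zero. Consequently,

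$$\mathrm{TV}(\bar P_+,\bar P_-)\to2\Phi(x/2)-1.\tag{10}$$

*Step 4: part (a).* Take $x=0$. By the triangle inequality, every statistic $T$ satisfies

$$E_{\bar P_+}|T-\theta_+|+E_{\bar P_-}|T-\theta_-|\ge(\theta_+-\theta_-)\{1-\mathrm{TV}(\bar P_+,\bar P_-)\}.$$

With $T=\tilde\theta$, equations (9) and (10) give the second assertion.

For the first assertion, take $T=\tilde\theta-\mathbb P_n\varphi_{P_*}$. Under any $P\in\mathcal Q_n$, the function $\varphi_{P_*}$ has mean zero, because the conditional laws on $B_\pm$ average to $\bar p_\pm$. The difference $\varphi_P-\varphi_{P_*}$ is bounded, and it is constant outside an event of probability $o(1)$. Hence $\mathbb P_n(\varphi_P-\varphi_{P_*})$ is $o(n^{-1/2})$ in $L_2$, uniformly over $\mathcal Q_n$.

*Step 5: part (b).* Take $x=2\sigma z_{1-\alpha/2}$, and suppose that such intervals exist. By (9), their length is less than $\theta_+-\theta_-$ with probability tending to one.

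Consider the event that the lower endpoint exceeds $\theta_-$. It has probability at most $\alpha/2+o(1)$ under $\bar P_-$ and at least $1-\alpha/2-o(1)$ under $\bar P_+$. Thus $\liminf\mathrm{TV}(\bar P_+,\bar P_-)\ge1-\alpha$. This contradicts (10), since $2\Phi(\sigma z_{1-\alpha/2})-1<1-\alpha$. ∎

### A.6 An unrestricted confounder distribution (Proposition 1)

Represent the coupling as $Z_a=z_a(W,U)$, with $U$ uniform and independent of $W$. Partition the covariate space into $J$ sets of equal probability, and draw independent uniforms $U_1,\dots,U_J$. On the $k$th set, let $\Gamma(\cdot\mid a,w)$ be the point mass at $z_a(w,U_k)$. This defines a random law $P_U\in\mathcal G_s$.

Regard $g=(g_0,g_1)$ as a pair of probability vectors. The two conditional effects are the quadratic forms $(g_1-g_0)^\top Q_wg_1$ and $g_0^\top Q_w(g_1-g_0)$. For each $w$, the kernel $\Gamma$ has mean $g$ over $U$. Therefore

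$$E_UF\{g+s(\Gamma-g)\}=(1-s^2)F(g)+s^2E_UF(\Gamma).$$

It follows that $\psi_{P_j}(P_U)$ has mean $\psi^*=(1-s^2)\psi_{P_j}(P_0)+s^2\psi_j^{\rm nat}$. It is an average of $J$ independent variables in $[-1,1]$, so its variance is at most $1/J$.

The covariates fall in distinct sets with probability at least $1-n^2/J$. On that event, the mixture of the laws $P_U^n$ coincides with $P_0^n$. For every $\varepsilon>0$, coverage and Chebyshev's inequality give

$$P_0\{\operatorname{dist}(\psi^*,I_n)\le\varepsilon\}\ge1-\alpha-\frac1{J\varepsilon^2}-\frac{n^2}J.$$

Let $J\to\infty$ and then $\varepsilon\to0$. ∎
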